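# Square-Root Width Keeps the Neural Tangent Kernel Nonsingular on Arbitrary Separated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the question of how small a network can be if gradient descent is to fit $n$ examples, we study the smallest eigenvalue of the neural tangent kernel at Gaussian initialization. For deep networks, a lower bound at the minimal width, about $\sqrt n$, is known when the inputs are random. For arbitrary inputs, the known bounds need a layer of at least $n$ neurons. We close this gap for ReLU networks with two or more hidden layers: width $\sqrt n$, up to logarithmic factors, keeps the smallest eigenvalue bounded away from zero on *every* data set with fixed pairwise separation. One hidden layer does not have this property, but it attains the minimal number of parameters once the inputs are stochastically rounded. Our proofs rest on the fact that each example keeps a noticeable part of its norm after the large singular values of a feature matrix have been clipped.

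## 1 Introduction

The question of how many examples a neural network can fit is sixty years old. Cover [10] answered it for one neuron. Baum [5] showed that about $n/d$ hidden neurons fit binary labels on $n$ points in general position in $\mathbb R^d$. With two hidden ReLU layers, $O(\sqrt n)$ neurons fit any $n$ distinct points [30]. The weights in these results are constructed by hand.

Over the past decade, attention has moved to networks that are initialized at random and trained by gradient descent. The central object is the *neural tangent kernel* (NTK) [16], the $n\times n$ Gram matrix $K$ of the gradients of the network at the training points. A lower bound on $\lambda_{\min}(K)$ is the main ingredient of many convergence proofs [2, 13, 22].

The matrix $K$ is singular if there are fewer than $n$ parameters, which points to a width of order $\sqrt n$ for deep networks. Bombari, Amani and Mondelli [6] reached this width for independent inputs from a well-concentrated distribution. Karhadkar, Murray and Montúfar [17] removed all distributional assumptions, but needed a layer of more than $n$ neurons. To our knowledge, it has remained open whether the minimal width, or any width $n^{1-\Omega(1)}$, suffices for arbitrary separated data.

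### 1.1 Our results

Let $x_1,\dots,x_n$ be unit vectors with $|\langle x_i,x_j\rangle|\le 1-\delta^2$ for $i\ne j$. Consider a ReLU network with a fixed number $L\ge2$ of hidden layers, of widths $m_1,\dots,m_L\gtrsim\delta^{-4}$. Here $\gtrsim$ hides logarithmic factors. Our main result, Theorem 4, states that with high probability
$$
m_{L-1}m_L\gtrsim n/\delta^{4}\qquad\Longrightarrow\qquad\lambda_{\min}(K)\gtrsim\delta^4. \tag{1}
$$
Three features of this bound deserve comment.

1. The inputs enter only through $\delta$. They may be clustered, lie in a subspace of low dimension, or have an arbitrarily ill-conditioned covariance matrix.
2. For fixed $\delta$, equal widths of order $\sqrt n$ times a polylogarithmic factor suffice. At this width, gradient descent with a large output scale fits all labels (Corollary 5).
3. For two hidden layers of width below $cn/\log n$, the order $\delta^4$ of the eigenvalue is optimal (Theorem 11).

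With one hidden layer, some separated data sets need $cn/\log n$ neurons, however large $d$ is. Stochastic rounding removes such data sets. Suppose that the rounding error of each input has total variance at least $\sigma^2$, spread over a constant fraction of the coordinates. Theorem 6 then gives
$$
m_1\gtrsim \frac{1+n/d}{\sigma}\qquad\Longrightarrow\qquad\lambda_{\min}(K)\gtrsim\sigma^3, \tag{2}
$$
even if all inputs were equal before rounding. Both exponents of $\sigma$ are optimal.

Section 2 collects definitions and tools, and Section 3 reviews earlier work. Section 4 states and proves the bounds, and Section 5 lists what remains open. The appendices contain two proofs that follow standard lines.

## 2 Background

We fix notation in Section 2.1, define the kernel in Section 2.2 and stochastic rounding in Section 2.3, and state three concentration inequalities in Section 2.4.

### 2.1 Notation

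The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product. The diagonal part of $G$ is $\operatorname{diag}(G)$, and $e_i$ is the $i$th standard basis vector. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$, and $0<\varepsilon<1$ is a failure probability.

For $0<\delta\le1$, nonzero vectors $z_1,\dots,z_n$ are *$\delta$-separated* if
$$
|\langle z_i,z_j\rangle|\le(1-\delta^2)\|z_i\|\|z_j\|,\qquad i\neq j.
$$
Points in the unit ball with pairwise distances at least $3\delta$ become $\delta$-separated when a coordinate equal to one is appended.

### 2.2 ReLU networks and their tangent kernel

Let $t_+=\max\{t,0\}$, applied entrywise, and let $m_0=d$. The network is
$$
h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m_\ell}\,\big(W_\ell h_{\ell-1}(x)\big)_+,\qquad f_\theta(x)=v^Th_L(x),
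$$
where $W_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$ and $v\in\mathbb R^{m_L}$. At initialization, the $P$ entries of $\theta=(W_1,\dots,W_L,v)$ are independent standard normal variables.

The Jacobian $J\in\mathbb R^{n\times P}$ has rows $\nabla_\theta f_\theta(x_i)$, where the derivative of $t_+$ at zero is set to zero. The tangent kernel is $K=JJ^T$.

Let $H$ have rows $h_{L-1}(x_i)$, and let $w_k$ be the $k$th row of $W_L$. Let $D_k$ be the diagonal matrix of *gates* $\mathbf 1\{\langle w_k,h_{L-1}(x_i)\rangle>0\}$, $1\le i\le n$. Keeping only the columns of $J$ that belong to $W_L$ gives
$$
K\succeq K_L\equiv\frac{2}{m_L}\sum_{k=1}^{m_L}v_k^2\,D_kHH^TD_k. \tag{3}
$$

### 2.3 Stochastic rounding

Let $\mathcal F\subset\mathbb R$ be finite, and let $a$ lie between consecutive elements $a^-<a^+$ of $\mathcal F$. Stochastic rounding returns $a^+$ with probability $(a-a^-)/(a^+-a^-)$, and $a^-$ otherwise. Elements of $\mathcal F$ are left unchanged. The entries of a matrix are rounded independently.

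### 2.4 Concentration inequalities

**Theorem 1 (matrix Chernoff inequality [26]).** *Let $Y$ be a sum of independent random $N\times N$ matrices $Y_k$ with $0\preceq Y_k\preceq bI$.*

- *If $\mathbb EY\succeq\mu I$, then $\mathbb P[\lambda_{\min}(Y)\le\mu/2]\le Ne^{-\mu/(8b)}$.*
- *If $\mathbb EY\preceq\mu I$ and $t\ge2e\mu$, then $\mathbb P[\|Y\|\ge t]\le N2^{-t/b}$.*

**Theorem 2 (Talagrand [24]).** *Let $x$ have independent entries, each supported in an interval of length $\gamma$. If $F$ is convex and $1$-Lipschitz, and $M$ is a median of $F(x)$, then $\mathbb P[|F(x)-M|\ge t]\le4e^{-t^2/(4\gamma^2)}$ for all $t>0$.*

We also use Bernstein's inequality [28, Section 2.8]. An average of $m$ independent variables with subexponential norm at most $C$ deviates from its mean by more than $\eta\in(0,1]$ with probability at most $2e^{-cm\eta^2}$.

## 3 Prior work

For one hidden layer, Daniely [11], Bubeck et al. [7], and Montanari and Zhong [19] showed that the tangent model memorizes with about $n/d$ neurons if the inputs are random or well dispersed. The eigenvalue bounds for deterministic inputs in [17, 22] need a width proportional to the squared spectral norm of the data matrix, which can be of order $n$.

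For deep networks, Allen-Zhu, Li and Song [2] treated separated data at a large polynomial width. Nguyen, Mondelli and Montúfar [20] needed one layer of nearly linear width and random inputs. Banerjee et al. [4] obtained linear width for smooth activations. Kawaguchi and Huang [18] kept the parameter count small by placing narrow layers before a layer of at least $n$ neurons. A recent survey of eigenvalue bounds appears in [27, Appendix A.4].

Two results are closest to Theorem 4. The first, [6], shares our condition that $m_{L-1}m_L$ exceed $n$ by logarithmic factors. It assumes smooth activations and independent inputs with Lipschitz concentration. The second, [17], shares our ReLU activation and our assumption on the data. Its first layer has more than $n$ neurons, and its bound depends on $d$.

Outside the tangent kernel setting, Vershynin [29] used specially designed random layers to construct networks that memorize separated data with a nearly linear number of weights. Ge, Wang and Zhao [15] trained networks of width $O(\sqrt n)$ with polynomial activations on inputs with Gaussian perturbations.

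We use several existing techniques. Entrywise powers of the Gram matrix (Lemma 7) appear in [20, 22, 23], and matrix concentration over neurons (Lemma 8) appears in [17, 19, 22]. The test vector in Lemma 9 is of a type used for random features by Bach [3]. The proof of Theorem 6 uses the observation of Dexter et al. [12] that stochastic rounding errors survive the removal of a low-dimensional subspace. We quantify it by the argument of Tao and Vu [25]. That proof also uses a regularized version [21] of the scaling associated with Tyler and with Forster [14].

Our contribution is the reduction of the width requirement to the *flat parts* defined below, together with the proof that a narrow random layer, or stochastic rounding, creates one.

## 4 Bounding the smallest eigenvalue of the tangent kernel

Section 4.1 gives an example, and Sections 4.2 and 4.3 state the theorems. Section 4.4 proves the lemmas, Sections 4.5 and 4.6 prove the theorems, and Section 4.7 examines their tightness.

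One could apply Theorem 1 directly to (3). This requires $m_L\gtrsim\|H\|^2$. However, ReLU features are nonnegative and have a common mean direction, so $\|H\|^2$ is of order $n$. Subtracting the mean is not enough for arbitrary data, because clusters produce further large singular values. We therefore replace $HH^T$ by a smaller matrix.

**Definition 3.** A matrix $H$ with $n$ rows has a *$(\tau,R)$-flat part* if there is a matrix $G$ with
$$
0\preceq G\preceq HH^T,\qquad\min_iG_{ii}\ge\tau>0,\qquad G\preceq R\operatorname{diag}(G).
$$

The parameter $R$ will determine the width, and $\tau$ the eigenvalue.

### 4.1 A simple example

Let $\log n\ll d\le n$, and let all entries of $A\in\mathbb R^{n\times d}$ equal $1/(2\sqrt d)$. Stochastic rounding to $\mathcal F=\{0,1/\sqrt d\}$ gives $X=A+E$, where the entries of $E$ are independent signs divided by $2\sqrt d$. Since $\|X\|^2\approx n/4$, the direct approach asks for linear width.

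Now let $\Pi$ project onto the orthogonal complement of the all-ones vector, and put $G=X\Pi X^T=E\Pi E^T$. With high probability, the diagonal entries of $G$ are close to $1/4$, while $\|G\|=O(n/d)$. Thus $X$ has a flat part with $R=O(n/d)$. In general we do not know which directions to remove, and we must show that no row is lost in removing them.

### 4.2 Two or more hidden layers

**Theorem 4.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be $\delta$-separated unit vectors, and let $L\ge2$. Set*
$$
\Delta=\frac{\delta}{1+L\delta},\qquad\Lambda=\log\frac{2n}{\Delta\varepsilon}.
$$
*If*
$$
\min_{1\le\ell\le L}m_\ell\ge\frac{CL^2\Lambda^4}{\Delta^4}\qquad\text{and}\qquad m_{L-1}m_L\ge\frac{Cn\Lambda^5}{\Delta^4}, \tag{4}
$$
*then, with probability at least $1-\varepsilon$,*
$$
\lambda_{\min}(K)\ge\lambda\equiv\frac{c\,\Delta^4}{\log^2(2n)}.
$$

We add three comments.

1. Neither the assumptions nor the conclusion depend on $d$.
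2. The parameter $\Delta$ is within a factor of two of $\min\{\delta,1/L\}$, so the dependence on the depth is polynomial.
3. The product $m_{L-1}m_L$ can be split in any way that respects the first condition in (4).

The lazy training argument of Chizat, Oyallon and Bach [8] turns Theorem 4 into a convergence guarantee. The proof is in Appendix B.

**Corollary 5.** *Under the assumptions of Theorem 4, let $\theta_0$ be the initialization and $T=n(L+1)/\varepsilon$. With probability at least $1-4\varepsilon$, the following holds for all $y\in[-1,1]^n$ and all $\alpha\ge(nP/(\Delta\varepsilon))^{CL}$. Gradient descent on*
$$
\frac12\sum_{i=1}^n\Big(\alpha\big[f_\theta(x_i)-f_{\theta_0}(x_i)\big]-y_i\Big)^2,
$$
*started at $\theta_0$ with step size $1/(\alpha^2T)$, has a residual of norm at most $\sqrt n\,(1-\lambda/(2T))^t$ after $t$ steps.*

### 4.3 One hidden layer and rounded inputs

Theorem 4 has no analogue for $L=1$. Let $X$ have rows $x_i$. Every column of $J$ lies in the column space of some $D_kX$, so
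$$
\operatorname{rank}(K)\le m_1\operatorname{rank}(X).
$$
There are $\frac12$-separated sets of $n$ points that span only $O(\log n)$ dimensions. They need $m_1\ge cn/\log n$ for every ambient dimension $d$. After rounding, all coordinates that carry randomness become useful.

**Theorem 6.** *Let $X\in\mathbb R^{n\times d}$ be the stochastic rounding of an arbitrary matrix, independent of the weights. Suppose that the rows of $X$ always have norm at most one, that the possible values of each entry differ by at most $\gamma$, and that*
$$
\min_{1\le i\le n}\sum_{j=1}^d\operatorname{Var}(X_{ij})\ge\sigma^2>0.
$$
*Set $d_*=\sigma^2/\gamma^2$ and $\Lambda=\log(2nd/\varepsilon)$, and let $L=1$. If*
$$
d_*\ge C\Lambda\qquad\text{and}\qquad m_1\ge\frac{C\Lambda^{3/2}}{\sigma}\Big(\frac n{d_*}+\Lambda\Big),
$$
*then, with probability at least $1-\varepsilon$, the kernel at the rows of $X$ satisfies $\lambda_{\min}(K)\ge c\sigma^3/\sqrt{\log(2n)}$.*

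The number $d_*$ is of order $d$ if a constant fraction of the entries in each row have variance of order $\gamma^2$. This gives (2).

### 4.4 Bounds for a single layer

In this section,
$$
q=\log(2n)/\delta^2\ge1.
$$
For unit vectors $z_1,\dots,z_n$ and a standard normal vector $w$, define $g,\phi\in\mathbb R^n$ by
$$
g_i=\mathbf 1\{\langle w,z_i\rangle>0\},\qquad\phi_i=\sqrt2\,\langle w,z_i\rangle_+.
$$
With $\rho=\langle z_i,z_j\rangle$, the arc-cosine formulas [9] state that $\mathbb E[\phi_i\phi_j]=\kappa(\rho)$ and $2\,\mathbb E[g_ig_j]=\kappa'(\rho)$, where
$$
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad\kappa'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}. \tag{5}
$$

**Lemma 7.** *If $z_1,\dots,z_n$ are $\delta$-separated unit vectors, then $\mathbb E[gg^T]\succeq cq^{-1/2}I$ and $\mathbb E[\phi\phi^T]\succeq cq^{-3/2}I$.*

*Proof.* On $[-1,1]$ we have
$$
\kappa'(\rho)=\frac12+\frac1\pi\sum_{r\ge0}a_r\rho^{2r+1},\qquad\kappa(\rho)=\frac1\pi+\frac\rho2+\frac1\pi\sum_{r\ge0}\frac{a_r}{2r+2}\rho^{2r+2},
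$$
where $a_r=\binom{2r}{r}4^{-r}/(2r+1)\ge c(r+1)^{-3/2}$. Entrywise powers of the Gram matrix of the $z_i$ are positive semidefinite, by the Schur product theorem. A power with exponent at least $q$ has unit diagonal, and its off-diagonal entries have magnitude at most $e^{-q\delta^2}=1/(2n)$. By Gershgorin's theorem it dominates $I/2$. Summing the coefficients over $r\ge q$ proves both bounds. ∎

The next lemma shows that a flat part controls the width of the last layer.

**Lemma 8.** *Let $H$ in (3) be a fixed matrix with $\delta$-separated rows and a $(\tau,R)$-flat part. If $m_L\ge CRq^{1/2}\log(n/\varepsilon)$, then $\lambda_{\min}(K_L)\ge c\tau q^{-1/2}$ with probability at least $1-\varepsilon$ over $W_L$ and $v$.*

*Proof.* Let $G$ be as in Definition 3. Set $S=\operatorname{diag}(G)^{1/2}$ and $\Gamma=S^{-1}GS^{-1}$. Then $\Gamma$ has unit diagonal and $0\preceq\Gamma\preceq RI$. The matrices
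$$
Y_k=\mathbf 1\{|v_k|\ge1\}\,D_k\Gamma D_k
$$
are independent and satisfy $0\preceq Y_k\preceq RI$. The gates depend only on the directions of the rows of $H$. Hence Lemma 7 and the Schur product theorem give
$$
\mathbb EY_k=\mathbb P[|v_k|\ge1]\;\mathbb E[gg^T]\circ\Gamma\succeq cq^{-1/2}\,I\circ\Gamma=cq^{-1/2}I.
$$
By Theorem 1, $\sum_kY_k\succeq cm_Lq^{-1/2}I$, except with probability $n\exp(-cm_Lq^{-1/2}/R)\le\varepsilon$. Diagonal matrices commute and $HH^T\succeq S\Gamma S$, so
$$
K_L\succeq\frac2{m_L}\,S\Big(\sum_kY_k\Big)S\succeq cq^{-1/2}S^2\succeq c\tau q^{-1/2}I.\qquad∎
$$

We now come to the main step. A layer of $m\ll n$ neurons cannot approximate its infinite-width kernel, which has rank $n$. It nevertheless has a flat part with $R$ close to $n/m$, the smallest value that its rank allows.

**Lemma 9.** *Let $z_1,\dots,z_n$ be $\delta$-separated, with norms at least $1/2$. Let $W$ be a standard Gaussian matrix with $m$ rows, and let $H$ have rows $h_i=\sqrt{2/m}\,(Wz_i)_+$. Set $\Lambda=\log(2n/(\delta\varepsilon))$. If $m\ge Cq^{3/2}\Lambda^2$, then, with probability at least $1-\varepsilon$, the matrix $H$ has a $(\tau,R)$-flat part with*
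$$
\tau=cq^{-3/2},\qquad R=C\Big(1+q^{3/2}\Lambda^2\,\frac nm\Big).
$$

*Proof.* Multiplying the rows of $H$ by numbers at least $1/2$, and scaling $G$ accordingly, preserves $R$ and reduces $\tau$ by at most a factor of four. We may therefore assume $\|z_i\|=1$. The columns of $H$ are then $\phi^{(k)}/\sqrt m$, where $\phi^{(1)},\dots,\phi^{(m)}$ are independent copies of $\phi$.

1. *Truncation.* By Lemma 7, $\mathbb E[\phi\phi^T]\succeq2\mu I$ with $\mu=cq^{-3/2}$. Let $B=8\log(3n^{3/2}/\mu)\le C\Lambda$, and let $\mathcal A$ be the event $\max_j\phi_j^2\le B$. We have $\mathbb P[\mathcal A^c]\le ne^{-B/4}$ and $\mathbb E\|\phi\|^4\le6n^2$. The Cauchy–Schwarz inequality gives $\mathbb E[\|\phi\|^2\mathbf 1_{\mathcal A^c}]\le\mu$. Hence
$$
\Sigma\equiv\mathbb E[\phi\phi^T\mathbf 1_{\mathcal A}]\succeq\mu I.
$$

2. *A function that isolates one point.* Fix $i$, and put $\psi=\mathbf 1_{\mathcal A}\,e_i^T\Sigma^{-1}\phi$. Then
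$$
\mathbb E[\psi\phi]=e_i,\qquad\mathbb E\psi^2=(\Sigma^{-1})_{ii}\le\frac1\mu,\qquad\mathbb E[\psi^2\phi_j^2]\le\frac B\mu\quad\text{for all }j. \tag{6}
$$
Write $\psi^{(k)}$ for the value of $\psi$ at $\phi^{(k)}$.

3. *A test vector.* Choose $N=\lceil8\log(n/\varepsilon)\rceil$ disjoint groups of $b=\lfloor m/N\rfloor$ neurons. The assumption on $m$ ensures $b\ge m/(2N)\ge48B/\mu$. Set
$$
\beta=\mu+nB/b.
$$
For a group $\mathcal I$, let $y_{\mathcal I}\in\mathbb R^m$ have entries $\sqrt m\,\psi^{(k)}/b$ for $k\in\mathcal I$, and zero elsewhere. Then $Hy_{\mathcal I}=b^{-1}\sum_{k\in\mathcal I}\psi^{(k)}\phi^{(k)}$. By (6), this vector has mean $e_i$, and each of its entries has variance at most $B/(\mu b)\le1/48$. Moreover,
$$
\mathbb E\|y_{\mathcal I}\|^2\le\frac m{\mu b},\qquad\mathbb E\|Hy_{\mathcal I}\|^2\le1+\frac{nB}{\mu b}=\frac\beta\mu.
$$
Call the group *good* if
$$
\langle h_i,y_{\mathcal I}\rangle\ge\frac12,\qquad\|y_{\mathcal I}\|^2\le\frac{12m}{\mu b},\qquad\|Hy_{\mathcal I}\|^2\le\frac{12\beta}\mu.
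$$
By the inequalities of Chebyshev and Markov, each condition fails with probability at most $1/12$. The groups are independent. By Hoeffding's inequality, at least $N/2$ of them are good, except with probability $e^{-N/8}\le\varepsilon/n$.

   Let $y$ be the average of $y_{\mathcal I}$ over the good groups. These vectors have disjoint supports, and $\|Hy\|^2$ is convex in $y$. Therefore
$$
\langle h_i,y\rangle\ge\frac12,\qquad\|y\|^2\le\frac{24m}{\mu bN}\le\frac{48}\mu,\qquad\|Hy\|^2\le\frac{12\beta}\mu. \tag{7}
$$
With probability at least $1-\varepsilon$, such a vector exists for every $i$.

4. *Clipping the spectrum.* Let $Q=I+H^TH/\beta$ and $G=HQ^{-1}H^T$. This replaces each eigenvalue $t$ of $HH^T$ by $t/(1+t/\beta)$. Thus $0\preceq G\preceq HH^T$ and $G\preceq\beta I$. The Cauchy–Schwarz inequality and (7) give
$$
G_{ii}=h_i^TQ^{-1}h_i\ge\frac{\langle h_i,y\rangle^2}{\|y\|^2+\|Hy\|^2/\beta}\ge\frac\mu{240}.
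$$
Consequently $G\preceq(240\beta/\mu)\operatorname{diag}(G)$. Since $\beta/\mu\le1+2nBN/(\mu m)$, the lemma follows. ∎

The numbers $G_{ii}/\beta$ are the ridge leverage scores [1] of the rows of $H$. Lemma 9 bounds all of them from below.

The last lemma carries the separation through the network. Its proof is in Appendix A.

**Lemma 10.** *In the setting of Theorem 4, suppose that all widths are at least $CL^2\Lambda/\Delta^4$. With probability at least $1-\varepsilon$, for every $0\le\ell\le L-1$, the vectors $h_\ell(x_1),\dots,h_\ell(x_n)$ are $(\Delta/2)$-separated and have norms at least $1/2$.*

### 4.5 Proof of Theorem 4

#### Outline of proof

Each part of the network has one task.

1. The layers preserve separation.
2. Layer $L-1$ creates a flat part.
3. The gates of layer $L$ turn it into a kernel of full rank.

#### Proof

We apply each lemma with failure probability $\varepsilon/3$. In Lemmas 8 and 9 the separation is $\Delta/2$, so $q=4\log(2n)/\Delta^2\le4\Lambda/\Delta^2$. These substitutions change $\Lambda$ by at most a constant factor.

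1. By (4) and Lemma 10, the outputs of layers $L-2$ and $L-1$ are $(\Delta/2)$-separated and have norms at least $1/2$.

2. Condition on $W_1,\dots,W_{L-2}$ for which the outputs of layer $L-2$ have these properties. By (4), $m_{L-1}\ge Cq^{3/2}\Lambda^2$. Lemma 9 shows that the matrix $H$ in (3) has a flat part with
$$
\tau=cq^{-3/2},\qquad R=C\big(1+q^{3/2}\Lambda^2n/m_{L-1}\big).
$$

3. Condition on $W_1,\dots,W_{L-1}$ for which $H$ has this flat part and separated rows. Lemma 8 applies if
$$
m_L\ge Cq^{1/2}\Lambda+Cq^2\Lambda^3\,\frac n{m_{L-1}},
$$
and this follows from (4). Hence $\lambda_{\min}(K)\ge\lambda_{\min}(K_L)\ge cq^{-2}$.

A union bound over the three failure events completes the proof. ∎

### 4.6 Proof of Theorem 6

#### Outline of proof

We first show that each rounded row stays away from any fixed subspace of dimension at most $d_*$. We then choose a deterministic matrix that balances the rows in expectation, and that shrinks substantially only on such a subspace. This gives a flat part, and Lemma 8 finishes the proof.

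#### Proof

1. *Distance to a subspace.* Let $V$ be a fixed subspace of dimension at most $d_*$, with orthogonal projector $\Pi$. Let $F=\operatorname{dist}(x_i,V)$. Each entry has variance at most $\gamma^2/4$, so
$$
\mathbb EF^2\ge\sum_j(1-\Pi_{jj})\operatorname{Var}(X_{ij})\ge\sigma^2-\frac{d_*\gamma^2}4=\frac{3\sigma^2}4.
$$
Integrating the tail in Theorem 2 shows that $F$ is within $4\gamma$ of its median in $L^2$. Since $\sigma/\gamma=\sqrt{d_*}$ exceeds a large constant, the median is at least $3\sigma/4$. Theorem 2 then gives
$$
\mathbb P\big[\operatorname{dist}(x_i,V)\le\sigma/2\big]\le4e^{-d_*/64}. \tag{8}
$$

2. *Balancing the rows.* Let $a=d_*/(2n)$. Over positive definite $d\times d$ matrices $M$, maximize
$$
\log\det M-\operatorname{tr}M-a\sum_{i=1}^n\mathbb E\log\big(\sigma^2+x_i^TMx_i\big).
$$
The last term is bounded above. The first two tend to $-\infty$ if an eigenvalue of $M$ tends to zero or infinity. Hence a maximizer exists, and the gradient vanishes there:
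$$
M^{-1}=I+a\sum_{i=1}^n\mathbb E\,\frac{x_ix_i^T}{\sigma^2+x_i^TMx_i}.
$$
The vectors $u_i=M^{1/2}x_i/(\sigma^2+x_i^TMx_i)^{1/2}$ are independent and have norm at most one. The last equation becomes
$$
I-M=a\sum_{i=1}^n\mathbb E[u_iu_i^T]. \tag{9}
$$
Thus $M\preceq I$ and $\operatorname{tr}(I-M)\le d_*/2$. The eigenvectors of $M$ with eigenvalue at most $1/2$ therefore span a deterministic subspace $V$ of dimension at most $d_*$.

3. *The flat part.* Put $G=XMX^T\preceq XX^T$. By (8), with probability at least $1-\varepsilon/4$,
$$
G_{ii}\ge\tfrac12\operatorname{dist}(x_i,V)^2\ge\sigma^2/8\qquad\text{for all }i.
$$
Let $U$ have rows $u_i$. By (9), $\mathbb E[U^TU]\preceq I/a$. Theorem 1 gives $\|U\|^2\le C(n/d_*+\Lambda)$ with probability at least $1-\varepsilon/4$. With $S=(\sigma^2I+\operatorname{diag}(G))^{1/2}$, we obtain
$$
G=SUU^TS\preceq\|U\|^2S^2\preceq9\|U\|^2\operatorname{diag}(G).
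$$
Hence $X$ has a flat part with $\tau=\sigma^2/8$ and $R=C(n/d_*+\Lambda)$.

4. *Separation.* For $j\ne i$, condition on $x_j$ and apply (8) to its span. With probability at least $1-\varepsilon/4$, all these distances exceed $\sigma/2$. Since $\|x_i\|\le1$, all pairwise angles have sine at least $\sigma/2$. The rows are therefore $(\sigma/3)$-separated.

Lemma 8, with $H=X$, $q=9\log(2n)/\sigma^2$ and failure probability $\varepsilon/4$, gives the result. ∎

### 4.7 How tight are Theorems 4 and 6?

A single cluster limits both the rank and the smallest eigenvalue.

**Theorem 11.** *Let $0<s\le1/2$ and $x_i=x_0+\xi_i$, $1\le i\le n$, where $\|x_0\|^2=1-s^2$, $\xi_i\perp x_0$ and $\|\xi_i\|=s$.*

1. *If $L=1$, then $\mathbb E\operatorname{rank}(K)\le d\big(1+Csm_1\sqrt{\log(2n)}\big)$. If also $2m_1+d\le n/2$, then $\mathbb E\lambda_{\min}(K)\le2s^3$.*
2. *If $L=2$, $m_1\ge C\log(2n)$ and $(m_1+m_2)(d+1)\le n/2$, then, with probability at least $0.9$,*
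$$
\lambda_{\min}(K)\le Cs^4\qquad\text{and}\qquad\operatorname{rank}(K)\le n/2+Cs^2m_1m_2\log(2n).
$$

*Proof.* We use two facts. First, if $J=J_0+J_1$ with $\operatorname{rank}(J_0)\le n/2$, then
$$
\lambda_{\min}(K)\le2\|J_1\|_F^2/n. \tag{10}
$$
To see this, average $\|J^Tu\|^2$ over an orthonormal basis of the left null space of $J_0$.

Second, suppose that $z_1,\dots,z_n$ make angles at most $\omega$ with $z_0$. A Gaussian neuron has different gates at $z_0$ and a given $z_i$ with probability at most $\omega/\pi$. Call the neuron *split* if this happens for some $i$. Then
$$
\mathbb P[\text{split}]\le C\omega\sqrt{\log(2n)}. \tag{11}
$$
This is trivial if $\omega>\pi/3$. Otherwise, rescale so that $\|z_0\|=1$ and $z_i-z_0\perp z_0$. A split neuron satisfies $|\langle w,z_0\rangle|\le\max_i|\langle w,z_i-z_0\rangle|$. The two sides are independent, and the right side has mean at most $\tan(\omega)\sqrt{2\log(2n)}$, which proves (11).

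For $0\le i\le n$, let $p_i$ have entries $\sqrt{2/m_L}\,v_k\mathbf 1\{\langle w_k,h_{L-1}(x_i)\rangle>0\}$. The gradient with respect to $W_L$ at $x_i$ is $p_i\otimes h_{L-1}(x_i)$.

*Part 1.* Here $\omega=\arcsin s\le\pi s/2$. A neuron that is not split has $D_k\in\{0,I\}$. Hence $\operatorname{rank}(K)\le d(1+N_1)$, where $N_1$ counts the split neurons, and (11) gives the first claim.

Next write
$$
p_i\otimes x_i=p_i\otimes x_0+p_0\otimes\xi_i+(p_i-p_0)\otimes\xi_i.
$$
Put the last term in $J_1$. The other two terms, together with the columns for $v$, form a matrix $J_0$ of rank at most $2m_1+d$. Since $\mathbb E\|p_i-p_0\|^2\le s$, the second claim follows from (10).

*Part 2.* By Bernstein's inequality, with probability at least $0.99$, all $0\le i\le n$ satisfy
$$
\|h_1(x_i)\|\ge1/2,\qquad\|h_1(x_i)-h_1(x_0)\|\le\sqrt{2/m_1}\,\|W_1(x_i-x_0)\|\le2s.
$$
Call this event $\mathcal E$. On $\mathcal E$, the inputs of the second layer make angles at most $Cs$ with $h_1(x_0)$.

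Write $h_1(x_i)=Zx_i+r_i$, where $Z$ is the linear map obtained by freezing the first-layer gates at $x_0$. The entry of $r_i$ that belongs to a neuron $w$ vanishes unless the gates at $x_i$ and $x_0$ differ. In that case $|\langle w,x_0\rangle|\le|\langle w,\xi_i\rangle|$, and the entry has magnitude at most $\sqrt{2/m_1}\,|\langle w,\xi_i\rangle|$. The two inner products are independent, so
$$
\mathbb E\|r_i\|^2\le C\,\mathbb E|\langle w,\xi_i\rangle|^3\le Cs^3.
$$
Now write
$$
p_i\otimes h_1(x_i)=p_i\otimes Zx_i+p_0\otimes r_i+(p_i-p_0)\otimes r_i,
$$
and put the last term in $J_1$. The other terms, together with the columns for $W_1$ and $v$, have rank at most $m_2d+m_1+m_1d+m_2\le n/2$.

On $\mathcal E$, we have $\mathbb E[\|p_i-p_0\|^2\mid W_1]\le Cs$. Hence $\mathbb E[\|J_1\|_F^2\mathbf 1_{\mathcal E}]\le Cns^4$. Moreover, $J_1$ has at most $N_1N_2$ nonzero columns, where $N_\ell$ counts the split neurons of layer $\ell$. Applying (11) to the second layer given $W_1$, and then to the first, gives $\mathbb E[N_1N_2\mathbf 1_{\mathcal E}]\le Cs^2m_1m_2\log(2n)$. Markov's inequality and (10) finish the proof. ∎

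To compare this with our bounds, take $n$ copies of $x_0=\sqrt{1-s^2}\,e_1$ and round them stochastically to
$$
\mathcal F=\big\{\pm s/\sqrt{d-1},\ \sqrt{1-s^2}\big\}.
$$
The result has the form required by Theorem 11, with $\sigma=s$ and $d_*=(d-1)/4$. If $n\ge4d$, Part 1 shows that $m_1\ge cn/(\sigma d\sqrt{\log(2n)})$ is necessary for $K$ to be nonsingular with probability $1/2$. Thus the width in Theorem 6 is optimal up to logarithmic factors. So is the eigenvalue, whenever $2m_1+d\le n/2$.

For $d=\lceil C\log(2n)\rceil$, Hoeffding's inequality shows that some outcome satisfies $|\langle\xi_i,\xi_j\rangle|\le s^2/2$ for all $i\ne j$. These points are $\delta$-separated with $\delta=s/\sqrt2$. By Part 2, for $L=2$ and widths below $cn/\log(2n)$, the eigenvalue in Theorem 4 is optimal up to a factor $C\log^2(2n)$. In the same range, $m_1m_2\ge cn/(\delta^2\log(2n))$ is necessary.

## 5 Future work

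First, the dependence of $m_{L-1}m_L$ on the separation is not settled. We have shown that $\delta^{-4}$ is sufficient and that $\delta^{-2}$ can be necessary.

Second, Theorem 4 counts only the weights between the last two hidden layers, as does [6]. For equal widths this loses a factor of at most $L$ in the number of weights between hidden layers. Using an earlier pair of layers would require control of the dependence that backpropagation creates among neurons.

Third, Corollary 5 uses a large output scale $\alpha$. We do not know whether gradient descent converges at the same width when $\alpha=1$.

## Appendix A: Proof of Lemma 10

We begin at infinite width. By (5), $\kappa$ is nondecreasing and $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\kappa(1)=1$. Define $\delta_0=\delta$ and $1-\delta_{\ell+1}^2=\kappa(1-\delta_\ell^2)$.

Since $\arccos(1-u)\le\pi\sqrt{u/2}$, we have $\kappa'(1-u)\ge1-\sqrt{u/2}$. Integration over $0\le u\le\delta_\ell^2$ gives
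$$
\delta_{\ell+1}^2\ge\delta_\ell^2\Big(1-\frac{\delta_\ell}{\sqrt2}\Big)\ge\frac{\delta_\ell^2}{(1+\delta_\ell)^2}.
$$
The last step uses $(1+t)^{-2}\le1-3t/4$ on $[0,1]$. Hence $1/\delta_{\ell+1}\le1/\delta_\ell+1$, and $\delta_\ell\ge\Delta$ for $\ell\le L$.

For finite width, set $\eta=\Delta^2/(8L)$. Condition on the vectors $z_i=h_{\ell-1}(x_i)$, assumed nonzero, and let $\rho_{ij}$ be their cosines. The ratio
$$
\frac{\langle h_\ell(x_i),h_\ell(x_j)\rangle}{\|z_i\|\|z_j\|}
$$
is an average of $m_\ell$ independent variables with mean $\kappa(\rho_{ij})$ and subexponential norm at most $C$. Apply Bernstein's inequality layer by layer. All these ratios, including those with $i=j$, are within $\eta$ of their means, except with probability
$$
2Ln^2\exp\big(-c\eta^2\min_\ell m_\ell\big)\le\varepsilon.
$$
Here we used $L\le1/\Delta$.

On this event, all squared norms are at least $(1-\eta)^L\ge7/8$. Each new cosine is nonnegative and at most
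$$
\frac{\kappa(\rho_{ij})+\eta}{1-\eta}\le\kappa(\rho_{ij})+4\eta.
$$
Since $\kappa$ is nondecreasing and $1$-Lipschitz, induction bounds the cosines between distinct points at layer $\ell$ by $1-\delta_\ell^2+4\ell\eta\le1-\Delta^2/2$. ∎

## Appendix B: Proof of Corollary 5

We first bound $\|K\|$. For fixed vectors $u$ and $z\neq0$, the symmetry $w\mapsto-w$ gives
$$
\mathbb E\big[2\cdot\mathbf 1\{\langle w,z\rangle>0\}\langle w,u\rangle^2\big]=\|u\|^2.
$$
For $z=0$ the left side is zero. Thus no layer increases the expected squared norm of its input, or of the derivative of its input with respect to an earlier weight. The same holds for multiplication by $v^T$. It follows that
$$
\mathbb E\|\nabla_{W_\ell}f_\theta(x_i)\|_F^2\le\mathbb E\|h_{\ell-1}(x_i)\|^2\le1,\qquad\mathbb E\|\nabla_vf_\theta(x_i)\|^2\le1.
$$
Hence $\mathbb E\operatorname{tr}K\le n(L+1)$, and $\|K\|\le T$ except with probability $\varepsilon$.

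We work on the event from the proof of Theorem 4, on which every hidden layer has inputs of norm at least $1/2$. We exclude two further events, each of probability at most $\varepsilon$. The first is that $\|\theta_0\|^2>P/\varepsilon$. The second is that a preactivation whose input has norm at least $1/2$ is smaller than $\varepsilon/(2nP)$ in magnitude.

Within distance one of $\theta_0$, the preactivations are Lipschitz in $\theta$ with constant $(P/\varepsilon)^{CL}$. As long as their signs are fixed, $f_\theta(x_i)$ is multilinear in $W_1,\dots,W_L,v$, and its Hessian has norm at most $(P/\varepsilon)^{CL}$. Therefore, on a ball of radius $r=(nP/(\Delta\varepsilon))^{-CL}$ around $\theta_0$, no gate changes and
$$
\|J(\theta)-J(\theta_0)\|\le\frac{\lambda}{6\sqrt T}\le\sqrt T. \tag{12}
$$

Let $u_t$ have entries $f_{\theta_t}(x_i)-f_{\theta_0}(x_i)-y_i/\alpha$, so that the residual is $\alpha u_t$. The iteration is $\theta_{t+1}=\theta_t-J(\theta_t)^Tu_t/T$. If both iterates lie in the ball, then
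$$
u_{t+1}=\big(I-\bar J_tJ(\theta_t)^T/T\big)u_t,
$$
where $\bar J_t$ is the average of $J$ over the segment between them. By (12), $\|\bar J_tJ(\theta_t)^T-K\|\le\lambda/2$. Since $\lambda I\preceq K\preceq TI$,
$$
\|u_{t+1}\|\le\Big(1-\frac\lambda{2T}\Big)\|u_t\|.
$$
Finally, if $\theta_0,\dots,\theta_t$ lie in the ball, then
$$
\|\theta_{t+1}-\theta_0\|\le\frac2{\sqrt T}\sum_{j=0}^t\|u_j\|\le\frac{4\sqrt{nT}}{\alpha\lambda}\le r,
$$
provided the constant in the assumption on $\alpha$ is large enough. By induction, all iterates stay in the ball, and the corollary follows. ∎
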